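\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\al}{\alpha}
\newcommand{\lb}{\lambda}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}

\title{When is constant sonication optimal?\\ Three eigenvalues of controlled growth-fragmentation processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We compare constant, periodic and arbitrary controls of the fragmentation intensity in two models of polymer amplification.
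For the three-compartment system of Calvez and Gabriel, we prove that the three optimal growth rates coincide, as their simulations suggested, provided that large polymers break at least twice as fast as intermediate ones.
If the quotient of these two rates is below the golden ratio, equality fails for suitable growth coefficients.
Next we consider the prion equation, with linear fragmentation rate, uniform kernel and a minimal size.
For every concave, Lipschitz and sublinear growth speed, we prove that the mass produced by one polymer is a log-concave functional of the control.
Hence no periodic control has a larger growth rate than its own mean, and the three rates coincide again.
Finally we show that, without concavity, alternating incubation and sonication can beat every constant control by an arbitrarily large factor.
\end{abstract}

\section{Introduction}

We study linear processes of the form
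\begin{equation}\label{eq:syst}
\dot x_\al(t) = (G+\al(t)F)\,x_\al(t)\,,\qquad x_\al(0)=x\,,
\end{equation}
where $x_\al$ is a size distribution of polymers, $G$ describes growth, $F$ describes fragmentation, and $\al(t)\geq0$ is the control.
The reward $M_\al(T)$ is the mass of polymers at time $T$. Its growth rate,
\[ \limsup_{T\to+\infty}\frac1T\log M_\al(T)\,, \]
is denoted by $\lb_P(\al)$ if $\al$ is constant, and by $\lb_F(\al)$ if $\al$ is periodic. Given bounds $0\leq a<A$, we also set
\[ \lb_{HJ} = \limsup_{T\to+\infty}\frac1T\log\,\sup\big\{M_\al(T)\;:\;\al:(0,T)\to[a,A]\text{ measurable}\big\}\,. \]
In finite dimension, with $x>0$, these are the Perron eigenvalue, the Floquet eigenvalue, and the Hamilton-Jacobi eigenvalue of Calvez and Gabriel \cite{CG}.
We keep these names for the growth rates in infinite dimension, where we shall not need eigenvectors (see \cite{DG,ElA} for their existence).
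The question is whether
\begin{equation}\label{eq:equal}
\max_{\al\in[a,A]}\lb_P(\al) = \sup_{\al:\RR_+\to[a,A]\text{ periodic}}\lb_F(\al) = \lb_{HJ}\,.
\end{equation}
Each term is at most the next one, so the issue is to bound $\lb_{HJ}$ from above.

\subsubsection*{Motivations and the two models}

The PMCA protocol amplifies prion aggregates by alternating incubation and sonication \cite{Soto}.
Equality \eqref{eq:equal} means that a well-chosen steady sonication achieves the same growth rate as the best schedule.

The first model is the running example of \cite{CG}. It has three sizes, the reward is $M_\al(T)=\la m,x_\al(T)\ra$ with $m=(1\;2\;3)^T$, and
\begin{equation}\label{eq:example}
G=\begin{pmatrix}-\tau_1&0&0\\ \tau_1&-\tau_2&0\\ 0&\tau_2&0\end{pmatrix},\qquad
F=\begin{pmatrix}0&2\beta_2&\beta_3\\ 0&-\beta_2&\beta_3\\ 0&0&-\beta_3\end{pmatrix},
\end{equation}
with positive coefficients. Calvez and Gabriel observed \eqref{eq:equal} numerically, with $\beta_3=2\beta_2$.
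They also conjectured that the optimal control converges weakly to the best constant one.
Further tests by Calvez, Gabriel and Gaubert \cite[Section V]{CGG} suggested that \eqref{eq:equal} always holds for \eqref{eq:example}.

The second model is the prion equation \cite{Masel,Greer} with a size-dependent growth speed,
\begin{equation}\label{eq:pde}
\partial_tf+\partial_\xi(\tau(\xi)f)=\al(t)\left(2\int_\xi^{\xi_1}f(t,\zeta)\,d\zeta-\xi f(t,\xi)\right),\qquad \xi_0<\xi<\xi_1\,,
\end{equation}
with no incoming flux at $\xi_0$. Here $0\leq\xi_0<\xi_1\leq+\infty$.
Polymers are cut at rate $\al(t)$ per unit length, and fragments smaller than the nucleus size $\xi_0$ are lost.
We start from one polymer, $f(0)=\delta_\xi$ with $\xi_0<\xi<\xi_1$, and the reward is $M_\al(T)=\int\zeta f(T,d\zeta)$.
Calvez, Doumic and Gabriel \cite{CDG} asked whether a periodic control can beat the best constant one in growth-fragmentation equations.

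For general positive systems, \eqref{eq:equal} is true in dimension two \cite{GSM,CGG} and can fail in dimension three \cite{FMC,CGG}.
The counter-examples in these works are not of the form \eqref{eq:example}.
Coron, Gabriel and Shang \cite{CGS} found the optimal relaxed control in a two-compartment model where sonication also acts on growth.
When $\tau$ is affine, \eqref{eq:pde} reduces to a two-dimensional system for the number and the mass, but this closure is lost for general $\tau$.
Floquet and Perron eigenvalues have been compared for age-structured equations in \cite{CGL}, and for power-law equations with periodic growth and death terms in \cite{Gabriel}.
To our knowledge, \eqref{eq:equal} was open both for \eqref{eq:example} and for \eqref{eq:pde} with non-affine $\tau$, in the situation where $\lb_P$ is maximal inside $(a,A)$.

\subsubsection*{Main assumptions and results}

The first assumption concerns \eqref{eq:example}, and the other two concern \eqref{eq:pde}.
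\begin{description}
\item[(H1)] We have $\beta_3\geq2\beta_2$.
\item[(H2)] The speed $\tau$ is Lipschitz and positive on $(\xi_0,\xi_1)$, and $\tau(\xi)/\xi\to0$ as $\xi\to\xi_1$.
\item[(H3)] The speed $\tau$ is concave on $(\xi_0,\xi_1)$.
\end{description}
Equality in {\bf (H1)} means that all bonds break at the same rate, as in \cite{Masel}.
Hypotheses {\bf (H2-3)} allow saturating speeds such as $\xi/(1+\xi)$, the powers $\xi^\nu$ with $0\leq\nu<1$ if $\xi_0>0$, and non-monotonic speeds such as $\xi(\xi_1-\xi)$.

Under {\bf (H1)} we prove \eqref{eq:equal} for the system \eqref{eq:example}, for all $\tau_1,\tau_2,a,A$ (Theorem~\ref{th:three}).
When $\lb_P$ has an interior maximum we also prove the conjectured convergence of optimal trajectories and controls (Corollary~\ref{cor:turnpike}).
Some assumption of this kind is needed: if $\beta_3/\beta_2<(1+\sqrt5)/2$, then \eqref{eq:equal} fails for suitable $\tau_1,\tau_2,a,A$ (Proposition~\ref{prop:golden}).

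Under {\bf (H2-3)} we prove for equation \eqref{eq:pde} that
\[ \al\longmapsto\log M_\al(T)\quad\text{is concave, for every horizon $T$} \]
(Theorem~\ref{th:concave}). Consequently $\lb_P$ is concave, the Floquet eigenvalue of a control is at most the Perron eigenvalue of its mean, and \eqref{eq:equal} holds (Corollary~\ref{cor:pde}).
This is opposite to the familiar case of a control acting on a death rate, where the reward is log-convex \cite{Kingman}.
If {\bf (H3)} is dropped, one can have $\lb_P\leq3$ for all constant controls while $\lb_F$ is as large as we wish for a two-phase protocol (Proposition~\ref{prop:gain}).

\medskip

Section~\ref{sec:three} treats the three-compartment system by means of an explicit subsolution of the ergodic Hamilton-Jacobi equation.
Section~\ref{sec:pde} treats the prion equation by means of a quadratic entropy which controls the second variation of the reward.
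These two sections are independent, and each has its own notations.
Section~\ref{sec:counter} contains the counter-examples and the remaining questions.

\section{Optimality of constant controls with three compartments}\label{sec:three}

\subsection{Notations and statement of the result}

For $\al>0$, let $e_\al$ and $\phi_\al$ be the right and left Perron eigenvectors of $G+\al F$, with $\la m,e_\al\ra=1$.
We use the following alternative \cite[Proposition 2.1]{CG}, \cite[Proposition 13]{CGG}.
If $\tau_2\leq2\tau_1$, then $\lb_P$ is increasing, with limit $\tau_1$.
If $\tau_2>2\tau_1$, then $\lb_P$ is increasing on an interval $(0,\al^*)$ and decreasing on $(\al^*,+\infty)$, and $\lb^*=\lb_P(\al^*)>\tau_1$.
In the second case we write $e^*=e_{\al^*}$.

\begin{theorem}[Equality of the three eigenvalues]\label{th:three}
Consider \eqref{eq:syst} with the matrices \eqref{eq:example}, and assume {\bf (H1)}.
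Then \eqref{eq:equal} holds for all $\tau_1,\tau_2>0$ and all $0\leq a<A$.
If $\tau_2>2\tau_1$, there is moreover a constant $C$, depending only on $G$ and $F$, such that
\begin{equation}\label{eq:uniform}
\la m,x_\al(T)\ra\leq C\,e^{\lb^*T}\la m,x\ra
\end{equation}
for all $x\geq0$, all $T>0$, and all bounded measurable controls $\al\geq0$.
\end{theorem}

We denote by $y_\al=x_\al/\la m,x_\al\ra$ the projection of the trajectory on the simplex.

\begin{corollary}[Turnpike]\label{cor:turnpike}
Assume {\bf (H1)} and $\tau_2>2\tau_1$. Fix an initial vector $x>0$ and a bound $A$.
\begin{enumerate}[(i)]
\item For all $\eta,\eps>0$ there is a constant $C$, independent of $T$, with the following property.
If $\al:(0,T)\to[0,A]$ satisfies $M_\al(T)\geq\eta e^{\lb^*T}$, then $|y_\al(t)-e^*|\leq\eps$ outside a set of times of measure at most $C$.
\item If $\al:\RR_+\to[0,A]$ and $e^{-\lb^*t}M_\al(t)$ does not tend to zero, then $y_\al(t)\to e^*$, and $\al(t+\cdot)\to\al^*$ weakly-$*$ in $L^\infty(\RR_+)$, as $t\to+\infty$.
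\end{enumerate}
\end{corollary}

If $\al^*\in[a,A]$, then (i) applies to every optimal control, with any $\eta>0$ such that $x\geq\eta e^*$.

Rescaling time and the control, we assume from now on that $\tau_1=\beta_2=1$. We write
\[ \rho=\beta_3\,,\qquad \delta=\tau_2-2\,,\qquad \mu=\lb^*-1\,. \]
The next facts hold for all $\rho>0$. The characteristic polynomial of $G+\al F$ is
\begin{equation}\label{eq:P}
P(\lb,\al)=\lb(\lb+1)(\lb+\tau_2)+\al\big[(1+\rho)\lb^2+(\rho-1)\lb-\rho\tau_2\big]+\al^2\rho(\lb-1)\,.
\end{equation}
An eigenvalue $\lb\neq-\rho\al$ has a left eigenvector $\phi$ given by
\begin{equation}\label{eq:left}
\phi^T=\Big(1,\;1+\lb,\;\frac{\rho\al(2+\lb)}{\lb+\rho\al}\Big)\,,\qquad
\phi^TF=\Big(0,\;1-\lb,\;\frac{\rho\lb(2+\lb)}{\lb+\rho\al}\Big)\,.
\end{equation}
Finally, $m^TF=0$ and $\la m,Gx\ra=x_1+\tau_2x_2$, so that $1<\lb^*\leq\tau_2/2$ when $\delta>0$.

\subsection{Proof of Theorem \ref{th:three}}

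In Steps 1 to 4 we assume $\delta>0$. We look for a subsolution which is invariant under the flow of $F$, so that the control disappears from its derivative.
Passing to the quotient by the controlled flow is a classical device for singular problems, see \cite{Goh}.
The specific ingredient here is the identity \eqref{eq:key}.

\paragraph{Step 1- A first integral of fragmentation.}
Let $c=\rho/(\rho-1)\in(1,2]$. In the coordinates
\[ z_0=\la m,x\ra\,,\qquad z_1=x_2+cx_3\,,\qquad z_2=x_3\,, \]
the matrix $F$ is diagonal, and the system reads
\begin{equation}\label{eq:z}
\dot z_0=z_0+\delta z_1-\kappa z_2\,,\qquad
\dot z_1=z_0+(d-\al)z_1-\nu z_2\,,\qquad
\dot z_2=\tau_2z_1-(c\tau_2+\rho\al)z_2\,,
\end{equation}
where
\[ d=(c-1)\tau_2-2\,,\qquad \kappa=c\delta+3\,,\qquad \nu=cd+3\,. \]
We have $2c-4<d\leq\delta$, hence $0<2(c-1)^2+1<\nu\leq\kappa$.
For $x>0$ we set
\[ q=\frac{z_1}{z_0}\,,\qquad s=\frac{z_2}{z_1}\,,\qquad I=\frac{s}{q^{\rho-1}}\,. \]
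The pair $(q,s)$ is a system of coordinates on the open simplex. For any control, \eqref{eq:z} gives
\begin{equation}\label{eq:W}
\frac{d}{dt}\log z_0=\lb^*+\ell\,,\qquad \frac{d}{dt}\log I=W:=U+(\rho-1)\ell\,,
\end{equation}
where
\[ \ell=q(\delta-\kappa s)-\mu\,,\qquad U=\frac{\tau_2}{s}+\rho\nu s-\frac\rho q-u\,,\qquad u=c\tau_2+\rho d-(\rho-1)\lb^*\,. \]
We regard $\ell,U,W,I$ as functions on the whole quadrant $\{q>0,\,s>0\}$.

\paragraph{Step 2- An identity.}
From the definitions,
\begin{equation}\label{eq:key}
U=\frac{\rho}{\mu q}\,\ell+\Psi(s)\,,\qquad \Psi(s)=\frac{\tau_2}{s}+\Big(\rho\nu+\frac{\rho\kappa}{\mu}\Big)s-u-\frac{\rho\delta}{\mu}\,.
\end{equation}
Let $(q^*,s^*)$ be the coordinates of $e^*$, and let $\bar s=\delta/(\rho\kappa)$.

\begin{lemma}\label{lem:psi}
We have $\Psi(s^*)=\Psi'(s^*)=0$, and $\Psi(s)>0$ for $s\neq s^*$. Moreover $\bar s<s^*$.
\end{lemma}

\begin{proof}
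At the eigenvector $e_\al$, with coordinates $(q_\al,s_\al)$, we have $W=0$ and $\ell=\lb_P(\al)-\lb^*$. Therefore
\[ \Psi(s_\al)=\Big(\rho-1+\frac{\rho}{\mu q_\al}\Big)\big(\lb^*-\lb_P(\al)\big)\,,\qquad s_\al=\frac{\tau_2}{\lb_P(\al)+c\tau_2+\rho\al}\,. \]
At $\al^*$ the first expression vanishes together with its derivative, whereas $ds_\al/d\al\neq0$.
Thus $\Psi(s^*)=\Psi'(s^*)=0$, and positivity follows from strict convexity. These two equations read
\begin{equation}\label{eq:star}
\rho\nu+\frac{\rho\kappa}{\mu}=\frac{\tau_2}{(s^*)^2}\,,\qquad u+\frac{\rho\delta}{\mu}=\frac{2\tau_2}{s^*}\,.
\end{equation}
Eliminating $1/\mu$, we get
\[ 0=\frac{\tau_2}{s^*}\Big(\frac{\rho\bar s}{s^*}-2\Big)+u-\frac{\rho\delta\nu}{\kappa}\,. \]
Suppose that $s^*\leq\bar s$. Since $1/\bar s>\rho c$, the first term is at least $(\rho-2)\rho c\tau_2$.
Since $\nu\leq\kappa$, the rest is at least $u-\rho\delta=c(3-\rho)\tau_2-(\rho-1)\lb^*$. Adding up, we obtain
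\[ 0\geq\big(\rho(\rho-2)+c\big)\tau_2-(\rho-1)\lb^*>(\rho-1)\big((\rho-1)\tau_2-\lb^*\big)>0\,, \]
which is absurd.
\end{proof}

\paragraph{Step 3- A multiplier on each level set of $I$.}
We parametrize a level set of $I$ by $q\in(0,+\infty)$, so that $s=Iq^{\rho-1}$.
Along it, $\ell=\delta q-\kappa Iq^\rho-\mu$ is strictly concave, negative at both ends, and maximal at the point $\bar q$ where $s=\bar s$.
The maximal value is $(\delta/c)(\bar s/I)^{1/(\rho-1)}-\mu$. It is decreasing in $I$ and vanishes at some $\bar I>0$.
For $I\leq\bar I$, the set $\{\ell\geq0\}$ is an interval $[q_-(I),q_+(I)]$ containing $\bar q$, whose endpoints are continuous in $I$. We define
\[ \theta(I)=\frac{\mu\,q_+(I)}{\rho}\quad\text{if }I\leq\bar I\,,\qquad \theta(I)=0\quad\text{if }I>\bar I\,. \]

\begin{lemma}\label{lem:mult}
We have $\theta(I)U-\ell\geq0$ on the quadrant, with equality only at $(q^*,s^*)$.
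\end{lemma}

\begin{proof}
If $I>\bar I$, then $\theta U-\ell=-\ell>0$. If $I\leq\bar I$ and $q\geq q_-$, then \eqref{eq:key} gives
\[ \theta U-\ell=\theta\,\Psi(s)+\Big(\frac{q_+}{q}-1\Big)\ell\,. \]
Both terms are nonnegative. They vanish together only if $s=s^*$ and $\ell=0$, which forces $q=q^*$.

It remains to consider $I\leq\bar I$ and $q<q_-$. Along the level set,
\[ sq\,\frac{dU}{dq}=-(\rho-1)\tau_2+\rho(\rho-1)\nu s^2+\rho\,\frac sq\,. \]
The right-hand side is nondecreasing in $q$, because $s/q=Iq^{\rho-2}$ and $\rho\geq2$.
At $\bar q$ we have $\ell\geq0$, that is $1/\bar q\leq(\rho-1)\kappa\bar s/\mu$.
Using \eqref{eq:star} and Lemma~\ref{lem:psi}, we obtain for $q\leq\bar q$
\[ sq\,\frac{dU}{dq}\leq(\rho-1)\tau_2\Big(\frac{\bar s^2}{(s^*)^2}-1\Big)<0\,. \]
At $q_-$ we have $U=\Psi\geq0$. Hence $U>0>\ell$ for $q<q_-$.
\end{proof}

\paragraph{Step 4- The subsolution.}
For $x>0$ we set
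\[ V(x)=\la m,x\ra\exp\left(\int_{I}^{+\infty}\frac{\theta(J)}{1+(\rho-1)\theta(J)}\,\frac{dJ}{J}\right)\geq\la m,x\ra\,,\qquad
D=\frac{\theta U-\ell}{1+(\rho-1)\theta}\geq0\,. \]
A trajectory starting from $x>0$ stays positive. By \eqref{eq:W}, it satisfies $\frac{d}{dt}\log V=\lb^*-D$ almost everywhere.
The jump of $\theta$ causes no difficulty, since $W=0$ at almost every time at which $I=\bar I$. Therefore
\begin{equation}\label{eq:dissip}
\log\la m,x_\al(T)\ra+\int_0^TD\,dt\leq\lb^*T+\log V(x)\,.
\end{equation}
We apply this with $x=e^*$. The flow is linear and order preserving, and every $x\geq0$ satisfies $x\leq C\la m,x\ra e^*$.
This proves \eqref{eq:uniform}, and hence \eqref{eq:equal} when $\al^*\in[a,A]$.

\paragraph{Step 5- The case of a maximum at an endpoint.}
For every constant $\beta>0$ we have
\begin{equation}\label{eq:phibeta}
\frac{d}{dt}\la\phi_\beta,x_\al\ra=\lb_P(\beta)\la\phi_\beta,x_\al\ra+(\al(t)-\beta)\la\phi_\beta,Fx_\al\ra\,.
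\end{equation}
If $\delta\leq0$, then $\phi_A^TF\geq0$ by \eqref{eq:left}, so that $\lb_{HJ}\leq\lb_P(A)$. This case was noticed in \cite[Section 4]{CG}.

Now let $\delta>0$ and $\al^*\notin[a,A]$. Choose $\beta$ strictly between $\al^*$ and the interval $[a,A]$, with $\rho\beta\neq2$.
Then $\al(t)-\beta$ has a constant sign $\sigma$, and $\sigma\lb_P'(\beta)\leq0$.
By comparison, it suffices to consider the initial vector $x=e_\beta$. From \eqref{eq:P},
\[ P(-2,\beta)=(2-\rho\beta)(\delta+3\beta)\,,\qquad P(-\rho\beta,\beta)=\rho\beta\tau_2(\rho\beta-2)\,. \]
Hence $G+\beta F$ has an eigenvalue strictly between $-2$ and $-\rho\beta$.
Its left eigenvector $\chi$, given by \eqref{eq:left}, satisfies $\chi^TF\geq0$ and $\la\chi,e_\beta\ra=0$.
The analogue of \eqref{eq:phibeta} for $\chi$ shows that $\sigma\la\chi,x_\al(t)\ra\geq0$ for all $t$.

Let $h(x)=x_3-Rx_2$, where $R>0$ is such that $h(e_\beta)=0$.
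The linear form $h\circ(G+\beta F)$ vanishes at $e_\beta$, so it is a combination of $h$ and $\chi$.
The coefficient of $\chi$ is $-R$, as we see by evaluating at $(1\;0\;0)^T$.
In addition, $h(Fx)=-\rho(1+R)h(x)-R(\rho+\rho R-1)x_2$. Along the trajectory we thus have
\[ \frac{dh}{dt}=k(t)h-R\la\chi,x_\al\ra-(\al(t)-\beta)R(\rho+\rho R-1)x_2\,, \]
with $k$ bounded. It follows that $\sigma h\leq0$ for all $t$.

By \eqref{eq:left} and the formula $\lb_P'(\beta)=\la\phi_\beta,Fe_\beta\ra/\la\phi_\beta,e_\beta\ra$, there are constants $k_1,k_2>0$ such that
\[ \la\phi_\beta,Fx\ra=k_1h(x)+k_2\lb_P'(\beta)x_2\,. \]
So the last term of \eqref{eq:phibeta} is nonpositive, and $\lb_{HJ}\leq\lb_P(\beta)$.
We let $\beta$ tend to the nearest endpoint of $[a,A]$ to conclude. \qed

\subsection{Proof of Corollary \ref{cor:turnpike}}

On the simplex we have $q,s\leq1$. For $\al\leq A$, \eqref{eq:z} gives $\dot q=1+O(q)$ and $\dot s=\tau_2+O(s/q)$.
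Hence $(q,s)$ stays in a compact subset of the open quadrant, and is Lipschitz in time, uniformly in the control.

We claim that for every $\eps>0$ there is $\eps'>0$ such that $|y_\al-e^*|\leq\eps$ on every unit time interval on which $\int D\leq\eps'$.
To see this, take a sequence of such pieces of trajectories with $\int D\to0$, and a uniform limit of a subsequence.
By Lemma~\ref{lem:mult}, the lower semicontinuous envelope of $D$ can vanish only at $(q^*,s^*)$ and at the point $\{I=\bar I,\,s=\bar s\}$.
By Fatou's lemma and continuity, the limit is constant, equal to one of these two points.
Passing to the limit in \eqref{eq:W}, we find $W=0$ there. This excludes the second point, where $W=\Psi(\bar s)>0$. The claim follows.

In case (i), \eqref{eq:dissip} gives $\int_0^TD\leq\log(V(x)/\eta)$. This bounds the number of intervals $[n,n+1]\subset[0,T]$ on which $\int D>\eps'$.
In case (ii), it gives $\int_0^\infty D<+\infty$, so that $y_\al(t)\to e^*$.
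Then $\frac{d}{dt}\log q=\al^*-\al(t)+o(1)$ by \eqref{eq:z}. Hence $\int_t^{t+r}(\al-\al^*)\to0$ for every $r>0$, which is the weak convergence. \qed

\section{Log-concavity for the prion equation}\label{sec:pde}

\subsection{The dual equation and statement of the result}

In this section $x=\xi-\xi_0$ is the size in excess of the nucleus, and $X_t$ is the flow of $\dot x=\tau(\xi_0+x)$.
Under {\bf (H2)} it preserves the interval $J=[0,\xi_1-\xi_0)$.
The adjoint of the fragmentation operator in \eqref{eq:pde} is $\mF-\xi_0$, where
\[ \mF p(x)=2\int_0^xp(y)\,dy-xp(x)\,. \]
Let $S_tp=p\circ X_t$. For continuous $g$ and nonnegative $\al\in L^1(0,T)$, we set
\begin{equation}\label{eq:dyson}
P^\al_Tg=\sum_{n\geq0}\int_{0<t_1<\dots<t_n<T}S_{t_1}\mF S_{t_2-t_1}\mF\cdots\mF S_{T-t_n}g\;\prod_{i=1}^n\al(t_i)\,dt_i\,.
\end{equation}
The value at $x\in J$ involves only the sizes in $[0,X_T(x)]$. There $\mF$ is a bounded operator, so the series converges and is continuous with respect to $\al\in L^1$.
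This is the iterated Duhamel formula: in the variable $x$, the mild solution of \eqref{eq:pde} is the measure $g\mapsto e^{-\xi_0\int_0^T\al}P^\al_Tg(x)$. In particular,
\begin{equation}\label{eq:M}
M_\al(T)=e^{-\xi_0T\bar\al}\,P^\al_T(\id+\xi_0)(x)\,,\qquad\text{where }\bar\al=\frac1T\int_0^T\al(t)\,dt\,.
\end{equation}

We denote by $\mC$ the set of continuous, concave and strictly increasing functions from $\RR_+$ to $\RR_+$.
It is stable under composition. Derivatives of its elements are taken from the right, and they are positive.

\begin{theorem}[Log-concavity]\label{th:concave}
Assume {\bf (H2-3)}. Let $T>0$, $x\in J\setminus\{0\}$ and $g\in\mC$.
Then $\al\mapsto\log P^\al_Tg(x)$ is concave on the nonnegative cone of $L^1(0,T)$. In particular, so is $\al\mapsto\log M_\al(T)$.
\end{theorem}

\begin{corollary}\label{cor:pde}
Assume {\bf (H2-3)}.
\begin{enumerate}[(i)]
\item The function $\lb_P$ does not depend on the initial size. It is concave and continuous on $\RR_+$.
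If $0<2\xi_0<\xi_1$, it has a positive maximum, attained at some $\al^*\in(0,+\infty)$.
\item For every $T>0$ and every nonnegative $\al\in L^1(0,T)$,
\begin{equation}\label{eq:meanbound}
M_\al(T)\leq\Big(1+\frac{\xi_0}{x}+\xi_0T\bar\al\Big)X_T(x)\,e^{T\lb_P(\bar\al)}\,,
\end{equation}
and $\log X_T(x)=o(T)$ as $T\to+\infty$.
\item A periodic control with mean $\bar\al$ satisfies $\lb_F(\al)\leq\lb_P(\bar\al)$, and \eqref{eq:equal} holds for all $0\leq a<A$.
\end{enumerate}
\end{corollary}

Thus constant sonication gives the best growth rate even when the mean dose is prescribed.

\subsection{Proof of Theorem \ref{th:concave}}

We first treat protocols made of finitely many instantaneous pulses, separated by phases of pure growth.
We attach a quadratic entropy to each perturbation of the size distribution. Neither growth nor pulses can increase it, and the second variation of the reward is a sum of entropy differences.
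The use of the dual solution as a weight comes from the general relative entropy \cite{MMP}.
Step 4 uses the duality for stochastically monotone kernels of Siegmund \cite{Siegmund}, and Step 5 is a dissipation argument in the sense of Willems \cite{Willems}.
The main point is the choice \eqref{eq:E} of the entropy, together with Lemma~\ref{lem:growth}.

\paragraph{Step 1- Pulses.}
A pulse of dose $s\geq0$ acts by $K_s=e^{s\mF}$.
For $r\geq0$ we have $\mF(x-r)_+=-r(x-r)_+$ and $\mF\one_{x>r}=(x-r)_+-r\one_{x>r}$. Hence
\begin{equation}\label{eq:Ks}
K_s(x-r)_+=e^{-sr}(x-r)_+\,,\qquad K_s\one_{x>r}=e^{-sr}\big(1+s(x-r)\big)\one_{x>r}\,.
\end{equation}
This gives the classical positive kernel \cite{ZM},
\begin{equation}\label{eq:kernel}
K_sp(x)=e^{-sx}p(x)+\int_0^xs\big(2+s(x-y)\big)e^{-sy}p(y)\,dy\,.
\end{equation}
Every $p\in\mC$ is a positive superposition of the functions $1$, $x$ and $\min(x,r)$.
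Their images by $K_s$ are $1+sx$, $x$ and $x-e^{-sr}(x-r)_+$.
So $K_sp$ is concave, and $K_sp-p$ is nonnegative and nondecreasing. In particular $K_sp\in\mC$.

Steps 2 to 5 prove the following statement.

\begin{proposition}\label{prop:pulses}
Let $g,Y_1,\dots,Y_k\in\mC$, let $T_jp=p\circ Y_j$, and let $x_*>0$. Then
\[ Z(s_1,\dots,s_k)=\big(T_1K_{s_1}T_2K_{s_2}\cdots T_kK_{s_k}g\big)(x_*) \]
is log-concave on $\RR_+^k$.
\end{proposition}

\paragraph{Step 2- The entropy.}
A \emph{state} is a pair $(f,p)$, where $f$ is a finite positive measure on an interval $(0,\ell]$ with an atom at $\ell$, where $p\in\mC$, and where $\la f,p\ra=1$.
Operators act on measures by duality, and are then written on the right. Thus
\[ f\mF=2N(x)\,dx-xf\,,\qquad N(x)=f\big((x,\ell]\big)\,. \]
A \emph{perturbation} of the state is a finite signed measure $w$ on $(0,\ell]$ such that $\la w,p\ra=0$. We associate with it the function
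\[ u_w(z)=\int_{(0,z]}p\,dw\,,\qquad 0<z<\ell\,. \]
The perturbation created by an infinitesimal pulse is $v=f\mF-\psi f$, where $\psi=\la f,\mF p\ra$. We define
\[ b=u_v\,,\qquad c(z)=\Big(\frac{\mF p}{p}\Big)'(z)=1-\frac{2p'(z)}{p(z)^2}\int_0^zp\,. \]
By concavity, $2p'(z)\int_0^zp\leq\int_0^z2pp'\leq p(z)^2$. Hence $0\leq c\leq1$. By Fubini's theorem, every perturbation satisfies
\begin{equation}\label{eq:ibp}
\la w,\mF p\ra=-\int_0^\ell c\,u_w\,dz\,.
\end{equation}
We call the state \emph{admissible} if $b>0$ on $(0,\ell)$. In this case we define the entropy
\begin{equation}\label{eq:E}
E(w)=\int_0^\ell\frac{c(z)}{b(z)}\,u_w(z)^2\,dz\in[0,+\infty]\,.
\end{equation}
If $E(w)$ is finite and $\gamma\in\RR$, then expanding the square and using \eqref{eq:ibp} gives
\begin{equation}\label{eq:balance}
E(w+\gamma v)=E(w)-\gamma\,\la 2w+\gamma v,\mF p\ra\,.
\end{equation}

We shall need another expression for $b$. Fix $z\in(0,\ell)$, and let $\Pi(z)=\int_{(0,z]}p\,df\in[0,1]$. Set
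\begin{align*}
B_-(z)&=\int_{(0,z]}p\,d(f\mF+zf)=2\int_0^zpN\,dx+\int_{(0,z]}(z-x)p\,df\,,\\
B_+(z)&=-\int_{(z,\ell]}p\,d(f\mF+zf)=\int_z^\ell\big((x-z)p'-p\big)N\,dx\,.
\end{align*}
The last equality is an integration by parts. Since $B_--B_+=\psi+z$ and $b=B_--(\psi+z)\Pi$, we obtain
\begin{equation}\label{eq:b}
b=(1-\Pi)B_-+\Pi B_+\,.
\end{equation}
In particular, a state with $f=\delta_\ell$ is admissible, since then $b(z)=2\int_0^zp$.

\paragraph{Step 3- Growth does not increase the entropy.}
We use hats for the quantities attached to a second state $(\hat f,\hat p)$.

\begin{lemma}\label{lem:growth}
Let $(f,p)$ be an admissible state with $p=\hat p\circ Y$, where $\hat p,Y\in\mC$, and let $w$ be a perturbation.
Let $\hat f$ and $\hat w$ be the images of $f$ and $w$ by $Y$. Then $(\hat f,\hat p)$ is admissible, and $\hat E(\hat w)\leq E(w)$.
\end{lemma}

\begin{proof}
We have $\hat\ell=Y(\ell)$. On $(0,Y(0)]$ we have $\hat\Pi=\hat u_{\hat w}=0$, and $\hat b>0$ by \eqref{eq:b}.
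On $(0,\ell)$ we have $\hat N\circ Y=N$, $\hat\Pi\circ Y=\Pi$ and $\hat u_{\hat w}\circ Y=u_w$. We claim that
\begin{equation}\label{eq:two}
\hat c(Y(z))\leq c(z)\,,\qquad \hat b(Y(z))\geq Y'(z)\,b(z)\,,\qquad 0<z<\ell\,.
\end{equation}
The Lemma follows from \eqref{eq:two} by a change of variables in \eqref{eq:E}.

For the first inequality, we have $\hat p'(Y(z))=p'(z)/Y'(z)$, and by concavity of $Y$,
\[ \int_0^{Y(z)}\hat p\geq\int_0^zp\,Y'\geq Y'(z)\int_0^zp\,. \]
For the second one we use \eqref{eq:b}. To the left of $z$, concavity of $Y$ gives
\[ \hat B_-(Y(z))\geq2\int_0^zpNY'\,dx+\int_{(0,z]}\big(Y(z)-Y(x)\big)p\,df\geq Y'(z)B_-(z)\,. \]
To the right of $z$, we have
\[ \hat B_+(Y(z))=\int_z^\ell\Big(\big(Y(x)-Y(z)\big)p'-Y'p\Big)N\,dx=Y'(z)B_+(z)+\int_z^\ell(r'p-rp')N\,dx\,, \]
where $r(x)=Y(z)+Y'(z)(x-z)-Y(x)$.
The function $r$ is convex and nonnegative, and $r(z)=0$. Hence $0\leq r\leq(x-z)r'$ for $x>z$.
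The function $p$ is concave and nonnegative, hence $(x-z)p'\leq p$.
Therefore $rp'\leq r'p$, and the last integral is nonnegative.
\end{proof}

\paragraph{Step 4- Pulses do not increase the entropy.}

\begin{lemma}\label{lem:pulse}
Let $(f,p)$ be an admissible state with $p=K_s\hat p$, where $\hat p\in\mC$, and let $w$ be a perturbation.
Let $\hat f=fK_s$ and $\hat w=wK_s$. Then $(\hat f,\hat p)$ is admissible, and $\hat E(\hat w)\leq E(w)$.
\end{lemma}

\begin{proof}
We may assume $s>0$. We have $\hat\ell=\ell$. For $0<z<\ell$, let
\[ Q_z=\frac{K_s(\hat p\,\one_{x\leq z})}{K_s\hat p}\,. \]
This function equals $1$ on $(0,z]$. On $(z,\ell]$ it is continuous and less than $1$, and we claim that it is nonincreasing.
By \eqref{eq:kernel}, the quotient of $K_s(\hat p\,\one_{x\leq z})$ by $2+s(x-z)$ is a positive superposition of the functions
\[ x\mapsto\frac{2+s(x-y)}{2+s(x-z)}\,,\qquad y\leq z\,, \]
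which are nonincreasing. Since $\hat p$ is increasing, $\hat p\,\one_{x>z}$ is a positive superposition of the $\one_{x>r}$ with $r\geq z$.
By \eqref{eq:Ks}, the quotient of $K_s(\hat p\,\one_{x>z})$ by $2+s(x-z)$ is then a positive superposition of the functions
\[ x\mapsto\frac{1+s(x-r)}{2+s(x-z)}\,\one_{x>r}\,,\qquad r\geq z\,, \]
which are nondecreasing. This proves the claim.

Consequently $Q_z(x)=Q_z(\ell)+\kappa_z([x,\ell))$ for some nonzero positive measure $\kappa_z$ on $[z,\ell)$. For every perturbation $w$,
\begin{equation}\label{eq:transfer}
\hat u_{\hat w}(z)=\int Q_z\,p\,dw=\int u_w\,d\kappa_z\,.
\end{equation}
Since $\mF$ commutes with $K_s$, the infinitesimal pulse of the new state is $vK_s$. Hence $\hat b(z)=\int b\,d\kappa_z>0$.
For the same reason, $\la\hat w,\mF\hat p\ra=\la w,\mF p\ra$ for every perturbation.
We apply this to the perturbation $(\delta_x-\delta_\ell)/p$, for which $u=\one_{[x,\ell)}$. By \eqref{eq:ibp} and \eqref{eq:transfer},
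\[ \int_0^\ell\hat c(z)\,\kappa_z([x,\ell))\,dz=\int_x^\ell c(y)\,dy\,,\qquad 0<x<\ell\,. \]
In other words, the measure $\int\hat c(z)\kappa_z\,dz$ has density $c$. The Cauchy-Schwarz inequality now yields
\[ \hat E(\hat w)=\int_0^\ell\hat c(z)\,\frac{\big(\int u_w\,d\kappa_z\big)^2}{\int b\,d\kappa_z}\,dz
\leq\int_0^\ell\hat c(z)\int\frac{u_w^2}{b}\,d\kappa_z\,dz=E(w)\,. \qedhere \]
\end{proof}

\paragraph{Step 5- The second variation.}
We prove Proposition~\ref{prop:pulses}. The function $Z$ is smooth and positive.
Fix $s\in(0,+\infty)^k$ and $\gamma\in\RR^k$, and normalize $g$ so that $Z(s)=1$. For $0\leq j\leq k$, set
\[ f_j=\delta_{x_*}T_1K_{s_1}\cdots T_jK_{s_j}\,,\qquad p_j=T_{j+1}K_{s_{j+1}}\cdots T_kK_{s_k}g\,. \]
The state $(f_0,p_0)$ is admissible. By Lemmas~\ref{lem:growth} and~\ref{lem:pulse}, so are all the states $(f_j,p_j)$.
We denote the associated quantities by $\psi_j,v_j,E_j$, and we define perturbations by
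\[ w_1=0\,,\qquad w_{j+1}=(w_j+\gamma_jv_j)\,T_{j+1}K_{s_{j+1}}\,. \]
The two Lemmas give
\begin{equation}\label{eq:chain}
E_{j+1}(w_{j+1})\leq E_j(w_j+\gamma_jv_j)\,.
\end{equation}
All these entropies are finite, by \eqref{eq:balance} and induction.

Consider $\widetilde Z(\eps)=Z(s+\eps\gamma)\exp(-\eps\sum_j\gamma_j\psi_j)$.
It is obtained from $Z(s)$ by inserting the factor $e^{\eps\gamma_j(\mF-\psi_j)}$ after each $K_{s_j}$.
We have $\widetilde Z(0)=1$ and $\widetilde Z'(0)=0$, so that $\widetilde Z''(0)$ is the second derivative of $\log Z$ in the direction $\gamma$.
Expanding the product, and using $\la w_j,p_j\ra=\la v_j,p_j\ra=0$ and \eqref{eq:balance}, we find
\[ \widetilde Z''(0)=\sum_{j=1}^k\gamma_j\la2w_j+\gamma_jv_j,\mF p_j\ra=\sum_{j=1}^k\big[E_j(w_j)-E_j(w_j+\gamma_jv_j)\big]\,. \]
By \eqref{eq:chain} and $w_1=0$, this sum is at most $-E_k(w_k+\gamma_kv_k)\leq0$. Proposition~\ref{prop:pulses} is proved.

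\paragraph{Step 6- Conclusion.}
If $\xi_1$ is finite, we extend $\tau$ affinely beyond $\xi_1$, keeping it concave and Lipschitz. This does not change the flow on $J$.
For small $h>0$, the Euler map $x\mapsto x+h\tau(\xi_0+x)$ belongs to $\mC$.
So $X_t$ is concave, as a limit of iterates of such maps. It is strictly increasing by uniqueness for the ODE. Hence $X_t\in\mC$.

Let $h=T/k$ and $s_j=\int_{(j-1)h}^{jh}\al$.
In the operators $S$ appearing in \eqref{eq:dyson}, round each $t_i$ up to the next multiple of $h$.
The series then sums to $S_hK_{s_1}\cdots S_hK_{s_k}g$. By dominated convergence,
\begin{equation}\label{eq:split}
P^\al_Tg(x)=\lim_{k\to+\infty}\big(S_hK_{s_1}\cdots S_hK_{s_k}g\big)(x)\,.
\end{equation}
The $s_j$ are linear in $\al$, so each term of this sequence is log-concave in $\al$ by Proposition~\ref{prop:pulses}.
Each term is also at least $g(x)>0$. The Theorem follows, using \eqref{eq:M} for its last assertion. \qed

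\subsection{Proof of Corollary \ref{cor:pde}}

By \eqref{eq:split}, the operators $P^\al_T$ are positive.
If $g$ is continuous, concave, nondecreasing and nonnegative, then on $J$ the function $P^\al_Tg$ has the same properties, and $P^\al_Tg\geq g$.
Set $m_\al(T)=P^\al_T\id(x)$ and $n_\al(T)=P^\al_T1(x)$. Since $\mF1=\id$ and $\mF\id=0$, we have
\begin{equation}\label{eq:moments}
\dot n_\al=\al\,m_\al\,,\qquad \dot m_\al=P^\al_T\big[\tau(\xi_0+\cdot)\big](x)\geq0\,.
\end{equation}
Hence $m_\al(T)\geq x$ and $n_\al(T)\leq1+T\bar\al\,m_\al(T)$. Together with \eqref{eq:M}, this gives
\begin{equation}\label{eq:Mm}
m_\al(T)\leq e^{\xi_0T\bar\al}M_\al(T)\leq\Big(1+\frac{\xi_0}{x}+\xi_0T\bar\al\Big)m_\al(T)\,.
\end{equation}
For a constant $\beta\geq0$, let $\Lambda(\beta)=\liminf_{t\to+\infty}t^{-1}\log m_\beta(t)$.
It does not depend on $x$, because a concave, nondecreasing and nonnegative function $p$ satisfies
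\begin{equation}\label{eq:harnack}
p(y)\geq\min(y/x,1)\,p(x)\,.
\end{equation}

We claim that every control satisfies
\begin{equation}\label{eq:claim}
m_\al(T)\leq X_T(x)\,e^{T\Lambda(\bar\al)}\,.
\end{equation}
Let $R=X_T(x)\geq x$, $g=\min(\id,R)$ and $\omega=m_\al(T)/R$.
No size exceeds $R$ up to time $T$, so $P^\al_Tg(x)=m_\al(T)$. By \eqref{eq:harnack}, we get $P^\al_Tg\geq\omega g$ on $J$.
Extend $\al$ periodically, and let $\al^\sigma=\al(\cdot+\sigma)$ for $0\leq\sigma\leq T$.
On $(0,(k+1)T)$, the control $\al^\sigma$ consists of $k$ full periods between two partial ones. Therefore
\[ m_{\al^\sigma}\big((k+1)T\big)\geq\omega^kg(x)=\omega^kx\,. \]
The average of the controls $\al^\sigma$ over $\sigma$ is the constant $\bar\al$.
By Theorem~\ref{th:concave} and Jensen's inequality, $m_{\bar\al}((k+1)T)\geq\omega^kx$.
As $m_{\bar\al}$ is nondecreasing, we obtain $T\Lambda(\bar\al)\geq\log\omega$, which is \eqref{eq:claim}.

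By {\bf (H2)}, for every $\eps>0$ there is $C_\eps$ such that $\tau(\xi_0+y)\leq\eps y+C_\eps$.
Hence $\log X_T(x)=o(T)$, and \eqref{eq:moments} gives
\begin{equation}\label{eq:sqrt}
0\leq\Lambda(\beta)\leq\eps+\sqrt{C_\eps\beta}\,.
\end{equation}
Applying \eqref{eq:claim} to constant controls, we see that the lower limit defining $\Lambda$ is a limit.
So $\Lambda$ is concave by Theorem~\ref{th:concave}. It is continuous at $0$ by \eqref{eq:sqrt}, hence continuous on $\RR_+$.
By \eqref{eq:Mm},
\[ \lb_P(\beta)=\Lambda(\beta)-\xi_0\beta\,. \]
Now (ii) follows from \eqref{eq:Mm} and \eqref{eq:claim}, and (iii) follows from (ii) and the continuity of $\lb_P$.

It remains to locate the maximum when $0<2\xi_0<\xi_1$. By \eqref{eq:sqrt}, $\lb_P(0)=0$ and $\lb_P(\beta)\to-\infty$ as $\beta\to+\infty$.
Choose $x\in J$ with $x>\xi_0$, then $s>0$ with $\log(1+sx)>s\xi_0$, and let $\al=s\one_{(0,1)}$.
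By \eqref{eq:moments}, $n_\al(1)\geq1+sx$. After time $1$ the polymers only grow.
For every positive $y\in J$ we have $X_{T-1}(y)/X_T(x)\to1$, because $x$ and $y$ lie on the same orbit and $\frac{d}{dt}\log X_t(x)\to0$.
Fatou's lemma gives $\liminf m_\al(T)/X_T(x)\geq1+sx$. Then \eqref{eq:claim} yields
\[ \liminf_{T\to+\infty}\,T\,\lb_P(s/T)\geq\log(1+sx)-s\xi_0>0\,. \]
So $\lb_P$ takes positive values, which completes the proof. \qed

\section{Counter-examples and perspectives}\label{sec:counter}

We now show that neither {\bf (H1)} nor {\bf (H3)} can be omitted.
The first result applies, in particular, to $\beta_3=\beta_2$.
Its proof uses the high-frequency test of \cite[Section III-B]{CGG}, which rests on the second variation computed in \cite{CG}.

\begin{proposition}\label{prop:golden}
Consider \eqref{eq:example} with $\rho=\beta_3/\beta_2<(1+\sqrt5)/2$. There is $\delta_0>0$, depending only on $\rho$, with the following property.
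If $2<\tau_2/\tau_1<2+\delta_0$ and $a<\al^*<A$, then some periodic control with values in $[a,A]$ satisfies $\lb_F(\al)>\lb^*$.
\end{proposition}

\begin{proof}
We use the normalization of Section~\ref{sec:three}. Let $B=\lb^*-G-\al^*F$, and let $e,\phi$ be positive right and left null vectors of $B$.
Take $\al(t)=\al^*+\eps\cos\omega t$. The Floquet eigenvalue is simple, hence smooth in $\eps$.
Its first-order term vanishes, and the first-order term $e^{(1)}$ of the periodic eigenvector solves $\dot e^{(1)}+Be^{(1)}=\cos(\omega t)Fe$.
Testing the second-order equation against $\phi$ and averaging over a period, we get
\[ \lb_F(\al)=\lb^*+\frac{\eps^2}{2\la\phi,e\ra}\,\mathrm{Re}\,\big(\phi^TF(i\omega+B)^{-1}Fe\big)+o(\eps^2)\,. \]
As $\omega\to+\infty$, we have $\mathrm{Re}\,(i\omega+B)^{-1}=\omega^{-2}B+O(\omega^{-4})$. It is thus enough to prove that $\phi^TFBFe>0$.

Normalize $e_2=1$, so that $e_3=R:=\tau_2/(\lb^*+\rho\al^*)$. By \eqref{eq:left} and the optimality condition $\phi^TFe=0$,
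\[ Fe=(2+\rho R,\;\rho R-1,\;-\rho R)^T\,,\qquad \phi^TF=\mu\,(0,\;-1,\;1/R)\,. \]
The quadratic polynomial $P(\lb^*,\cdot)$ in \eqref{eq:P} has the double root $\al^*$. Hence
\[ \rho\mu(\al^*)^2=\lb^*(\lb^*+1)(\lb^*+\tau_2)\,. \]
Let $\delta\to0^+$. Since $0<\mu\leq\delta/2$, we get $\al^*\to+\infty$ and $R=O(1/\al^*)$. A direct computation gives
\[ (BFe)_2=-\al^*+O(1)\,,\qquad \frac{(BFe)_3}{R}=(1-\rho)(\lb^*+\rho\al^*)-\rho\tau_2\,. \]
Therefore $\phi^TFBFe=\mu\big[(1+\rho-\rho^2)\al^*+O(1)\big]$, which is positive for small $\delta$.
\end{proof}

In the second example, polymers must cross a narrow band of sizes where growth is slow.
A strong steady sonication breaks almost all of them before they get through, whereas an incubation phase lets them pass.

\begin{proposition}\label{prop:gain}
Consider \eqref{eq:pde} with $\xi_0=1$ and $\xi_1=4$. Let $0\leq a<A$, and let $\al$ be the $3$-periodic control equal to $A$ on $[0,1)$ and to $a$ on $[1,3)$.
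There is a speed $\tau$ satisfying {\bf (H2)} such that
\[ \sup_{\beta\geq0}\lb_P(\beta)\leq3\qquad\text{and}\qquad\lb_F(\al)\geq\frac{\log(2A)-8a}{3}\,. \]
\end{proposition}

\begin{proof}
Let $0<\eta<1/2$. Choose $\tau$ satisfying {\bf (H2)}, equal to $\eta$ on $[2-\eta,2]$, and so large elsewhere that growth from $1$ to $2-\eta$, and from $2$ to $4-\eta$, takes a time at most $\eta$.

\emph{Constant controls.} We have $\lb_P(0)=0$. For $\beta>0$, set
\[ \theta(\xi)=\min\Big(1,\frac{(\xi-2+\eta)_+}{\eta}\Big)\,,\qquad h=\frac{e^{\beta\theta}-1}{\beta}\,,\qquad p=1+h\,. \]
The adjoint of the generator maps $p$ to
\[ \mathcal Lp=\tau h'+\beta\Big(\xi-2+2\int_1^\xi h-\xi h\Big)\,. \]
On $(1,2-\eta)$ we have $\mathcal Lp\leq0$.
On $(2-\eta,2)$ we have $\tau h'=1+\beta h$ and $2\int_1^\xi h-\xi h\leq(2\eta\theta-\xi)h\leq-h$, so that $\mathcal Lp\leq1$.
On $(2,4)$ we have $h=H:=(e^\beta-1)/\beta\geq\beta$. Since $\int_1^2h\leq\eta H/\beta$, we get there
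\[ \mathcal Lp=\beta\Big(\xi-2+2\int_1^2h+(\xi-4)H\Big)\leq2\beta+H\leq3H\,. \]
Thus $\mathcal Lp\leq3p$, except at two points which the characteristics cross with positive speed.
As $p$ is Lipschitz, $e^{-3t}\int pf$ is nonincreasing. Since $\xi\leq4p$, we obtain $\lb_P(\beta)\leq3$.

\emph{The periodic control.} Start from one polymer with size in $[2,4)$.
Each breakage removes a polymer and creates at most two new ones.
Let $g\leq f$ be the distribution of the polymers created with a size larger than $2$, together with the initial one.
It solves \eqref{eq:pde} with the gain term replaced by $2\al\one_{\xi>2}\int_\xi^4f$, and it is supported in $[2,4]$.
For $0\leq t\leq1$, the numbers $n=\int f$ and $n_1=\int g$ satisfy
\[ \dot n=A\int(\xi-2)f\,,\qquad \dot n_1=A\Big(2\int(\xi-2)_+f-\int\xi g\Big)\geq-A\int(4-\xi)g\,. \]
In particular $n\leq e^{2A}$. Below, the implied constants depend only on $A$.

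Let $\eta\leq t\leq1$. The number of polymers created during $(t-\eta,t)$ is at most $6Ae^{2A}\eta$.
All the other polymers have size at least $2-\eta$, and at least $4-\eta$ if they are counted in $g$. Hence
\[ \dot n_1\geq-O(\eta)\,,\qquad \dot n\geq2An_1-O(\eta)\,. \]
On $[0,\eta]$, both numbers vary by $O(\eta)$. So $n(1)\geq1+2A-O(\eta)$, and we fix $\eta$ small enough that $n(1)\geq2A$.

During $[1,3]$, a fraction at least $e^{-8a}$ of these polymers remains unbroken, and each of them reaches size $2$ within time $1+\eta$.
By linearity, the number of polymers with size in $[2,4)$ is multiplied by at least $2Ae^{-8a}$ in each period.
For any initial size, this number is positive after one period. The bound on $\lb_F$ follows.
\end{proof}

We close with the questions that our assumptions leave open.

\begin{description}
\item[(H1)] We do not know for which ratios $\beta_3/\beta_2$ in $[(1+\sqrt5)/2,\,2)$ equality \eqref{eq:equal} holds for all $\tau_1,\tau_2,a,A$.
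In this range $U\to-\infty$ as $q\to0$ along each level set of $I$, so Lemma~\ref{lem:mult} fails.
We do not treat four or more compartments either. The level sets of a single first integral are then no longer curves.
\item[(H2)] Sublinearity at infinity is needed only to pass from Theorem~\ref{th:concave} to Corollary~\ref{cor:pde}.
The linear fragmentation rate and the uniform kernel play a deeper role, through \eqref{eq:Ks} and \eqref{eq:b}.
It would be interesting to know which other rates and kernels lead to log-concavity.
\item[(H3)] Theorem~\ref{th:three} is not a consequence of log-concavity.
When $\tau_2>2\tau_1$, the function $\lb_P$ decreases to a finite limit, so it is not concave.
The continuous counterpart of this regime is $\xi_0=0$ with a speed that is first convex and then concave.
Whether \eqref{eq:equal} holds for such speeds remains open.
\end{description}

\end{document}
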